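# Exact Stability Conditions for a Planar Inverter Model with Current Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A current limiter can keep an inverter from reaching a feasible setpoint even when the unsaturated loop is stable. For the two-dimensional discrete-time model with closed-loop matrix $M$, Joswig-Jones and Zhang proved that $\|M\|_2<1$ is sufficient for stability.

We give a necessary and sufficient condition under the assumption $M+M^\top\succeq-2I$. This assumption holds for every gain that passes their test, and for any fixed gain once the timestep is small. We prove that an interior setpoint is globally asymptotically stable exactly when $M$ is Schur stable and the limiter creates no second equilibrium. The limiter may be the projection onto any compact convex set. For the circular limiter, we find in closed form which setpoint magnitudes a gain can track. The constant $-2$ cannot be lowered. With no assumption on $M$, we also characterize the gains that work for all such limiters and all interior setpoints.

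## I. Introduction

Inverters connect a growing share of generation to the grid, and their semiconductors tolerate little overcurrent. The current is therefore limited in magnitude. This makes the closed loop nonlinear, and a controller that performs well without the limit can leave the current stuck on it.

Joswig-Jones and Zhang [1] studied this effect for an inverter on an infinite bus. Their main theorem states that a gain $K$ stabilizes every strictly feasible setpoint if $A-BK$ is a Euclidean contraction. Later work handles the limit with other controllers, such as safety filters [2] and online optimization [3]. Projections can also be analyzed with the circle criterion and Zames–Falb multipliers [4]–[6]. These tests are only sufficient, and their global forms ignore the position of the setpoint.

The closest exact result that we know is due to Hu and Lin [7]. It treats planar systems with componentwise saturation and the equilibrium at the center of the square. Undesired equilibria and limit cycles of continuous-time safety filters are studied in [8]. In discrete time, even second-order loops can oscillate although all their linearizations are stable [9]. Excluding extra equilibria is thus not enough in general.

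In this paper, we show that it is enough for the planar model of [1], provided $M=A-BK$ is Schur stable and $M+M^\top\succeq-2I$. The resulting test is exact for each interior setpoint and each compact convex limit set, and it contains the theorem of [1]. It also certifies gains that the standard multiplier tests cannot. For example, the LQR baseline that gets stuck in [1] turns out to track every setpoint up to 98% of the current limit.

## II. System Model

### A. Model

We use the model of [1]. The state $x_t\in\mathbb R^2$ is the dq current, scaled so that the limit is 1, and

$$x_{t+1}=\operatorname{sat}(Ax_t+Bu_t),\qquad \operatorname{sat}(z)=\frac{z}{\max(\|z\|,1)}.$$

Norms are Euclidean. The matrices come from a forward Euler step of the *RL* dynamics, with the signs of [2]:

$$A=I+\Delta t\begin{bmatrix}-R/L&\omega\\-\omega&-R/L\end{bmatrix},\qquad B=\frac{\sqrt2\,\Delta t}{L}\begin{bmatrix}1&0\\0&E\end{bmatrix}.$$

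The controller is $u_t=u^*-K(x_t-x^*)$, where $x^*=Ax^*+Bu^*$. Our proofs do not use the form of $A$ and $B$.

### B. Current Saturation

The map sat is the nearest-point projection onto the unit disc. We allow the projection $\Pi_C$ onto any compact convex set $C\subset\mathbb R^2$ with $x^*\in\operatorname{int}C$. The closed loop is

$$x_{t+1}=\Pi_C\big(x^*+M(x_t-x^*)\big),\qquad M=A-BK. \tag{1}$$

We say that $x^*$ is *globally stable* if it is Lyapunov stable and attracts every $x_0\in C$. A *stuck point* is a fixed point of (1) other than $x^*$.

### C. Notation

Let $\rho(M)$ be the spectral radius, $D=\det M$ and $b=(M_{21}-M_{12})/2$. Write the eigenvalues of $(M+M^\top)/2$ as $a\pm c$ with $c\ge0$. Then $\operatorname{tr}M=2a$ and $D=a^2+b^2-c^2$. Our main assumption is

$$M+M^\top\succeq-2I,\quad\text{that is,}\quad c\le1+a. \tag{2}$$

It holds if $\|M\|\le1$. It also holds if $\|I-M\|\le2$, which is true for fixed $K$ and small $\Delta t$.

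## III. Exact Stability Conditions

Our main result is the following.

**Theorem 1.** *Let $C\subset\mathbb R^2$ be compact and convex, let $x^*\in\operatorname{int}C$, and assume (2). Then $x^*$ is globally stable if and only if $\rho(M)<1$ and there is no stuck point. In that case convergence is exponential. For the unit disc, the condition reads*

$$\rho(M)<1\quad\text{and}\quad\big\|(\lambda I-M)^{-1}(I-M)x^*\big\|<1\ \text{ for all }\lambda\ge1. \tag{3}$$

The idea is to study the convex hull of the attractor. A stable linear map cannot sustain this hull by itself, so the projection must push it outward in some direction. That can happen only at an acute corner, and a planar convex set has few of these. We show that one of them must be a stuck point.

Until Section III-D, we translate $x^*$ to the origin and write $T(z)=\Pi_C(Mz)$.

**Proposition 1.** *Assume (2) and $\rho(M)<1$. Let $\Lambda\subset C$ be nonempty and compact, with $T(\Lambda)=\Lambda$. If $\Lambda$ contains no stuck point, then $\Lambda=\{0\}$.*

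*Proof of Theorem 1:* Near the origin $T=M$, so $\rho(M)<1$ is necessary. So is the absence of stuck points.

Conversely, the compact sets $T^t(C)$ are nested, and their intersection $\Lambda$ satisfies $T(\Lambda)=\Lambda$. By Proposition 1 they shrink to $\{0\}$. After a fixed number of steps, all trajectories therefore lie in an $M$-invariant neighborhood of $0$ inside $C$, where $T=M$. Since $\|T(z)\|\le\|M\|\|z\|$, stability is exponential.

For the disc, in the original coordinates, a stuck point is a unit vector $x$ with $x^*+M(x-x^*)=\lambda x$ for some $\lambda>1$. One exists exactly when the norm in (3) equals 1 for some $\lambda>1$. This norm is continuous in $\lambda$ and equals $\|x^*\|<1$ at $\lambda=1$, which gives (3). ∎

The next three subsections prove Proposition 1.

### A. Corners

Let $S=\operatorname{conv}(\Lambda\cup\{0\})\subset C$. Its support function and normal cones are

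$$\sigma_S(w)=\max_{z\in S}\langle w,z\rangle,\qquad N(x)=\{w:\langle w,x\rangle=\sigma_S(w)\}.$$

For each $x\in\Lambda$, fix a *predecessor* $y\in\Lambda$ with $T(y)=x$, and put $d=My-x$. The vector $d$ is normal to $C$ at $x$. Choose $\delta>0$ such that $C$ contains the ball of radius $\delta$ about $0$. Then

$$d\in N(x),\qquad\langle d,x\rangle\ge\delta\|d\|. \tag{4}$$

Call $x\in\Lambda$ a *corner* if some $w\in N(x)$ has $\langle w,x\rangle>0$ and $\langle w,d\rangle<0$. At a corner, set $\mu=\|d\|>0$ and $n=d/\mu$. The vector $w-\langle w,n\rangle n$ lies in $N(x)$ and has positive inner product with $x$. Normalize it to a unit vector $q$. In the orthonormal *frame* $(q,n)$ of the corner,

$$x=(\xi,h),\quad \xi,h>0,\qquad My=(\xi,h+\mu),\qquad S\subset\{z_1\le\xi,\ z_2\le h\}. \tag{5}$$

Each direction in the open quadrant spanned by $q$ and $n$ is maximized over $S$ only at $x$. Distinct corners thus have disjoint open quadrants, and there are at most four corners.

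The absence of stuck points enters through one fact:

$$\text{at every corner, }Mx-x\text{ has a negative coordinate in the frame.} \tag{6}$$

Otherwise $Mx-x\in N(x)$, so $x$ is the point of $S$ nearest to $Mx$. The nearest point of the larger set $C$ is $T(x)$, which lies in $S$. Hence $T(x)=x\ne0$, a contradiction.

### B. Two Direct Cases

**Case 1: $M$ has an eigenvalue $\lambda\in[0,1)$.** Let $v$ be an eigenvector for $\lambda$, and let $w\ne0$ be orthogonal to $v$. Then $M^\top w=\lambda'w$ with $|\lambda'|<1$.

Suppose $|\langle w,\cdot\rangle|$ has a positive maximum on $\Lambda$, attained at $x$. Choose the sign of $w$ so that $\langle w,x\rangle>0$. Then $w\in N(x)$ and $\langle w,d\rangle=\lambda'\langle w,y\rangle-\langle w,x\rangle<0$, so $x$ is a corner. After rescaling, $w=(1,-\epsilon)$ and $v=(\epsilon,1)$ in its frame, with $\epsilon>0$.

Write $x=\alpha_0q+hv$ and $y=\alpha q+\beta v$. Here $|\alpha|\le\alpha_0$ and $\beta\le h$. Let $Mq=(m,g)$, so that $m\ge-1$ by (2). By (5),

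$$\alpha m+\epsilon\lambda\beta=\alpha_0+\epsilon h,\qquad\alpha g+\lambda\beta=h+\mu.$$

Since $\lambda\beta<h$, we get $\alpha m>|\alpha|$ and $\alpha g>0$. As $m\ge-1$, this forces $\alpha,m,g>0$. Thus

$$Mx-x=(\alpha_0-\alpha)Mq+(h-\beta)\lambda v+\mu n$$

has nonnegative coordinates, contrary to (6). Therefore $\Lambda\subset\mathbb Rv$. On this line $\|T(z)\|\le\lambda\|z\|$, so $\Lambda=\{0\}$.

**Case 2: $0<D\le-a$.** We use the classical frequency-domain argument behind the circle criterion. Here $c\le1-|a|$ and $b^2=D-a^2+c^2\le1-|a|$.

In an orthonormal basis that diagonalizes $M+M^\top$, one finds for each unit $\zeta\in\mathbb C^2$ that $\zeta^HM\zeta=a+c\alpha+ib\beta$, with real $\alpha,\beta$ and $\alpha^2+\beta^2\le1$. By convexity of the square,

$$|\zeta^HM\zeta|^2\le|a|+(1-|a|)\alpha^2+(1-|a|)\beta^2\le1.$$

Each point of $\Lambda$ lies on a two-sided orbit $(z_t)_{t\in\mathbb Z}$ in $\Lambda$. Put $d_t=Mz_{t-1}-z_t$. Parseval's identity for the finite sequence $z_s,\dots,z_k$ gives $\sum_{t=s+1}^k\langle z_t,Mz_{t-1}\rangle\le\sum_{t=s}^k\|z_t\|^2$. As in (4),

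$$\delta\sum_{t>s}\|d_t\|\le\sum_{t>s}\langle d_t,z_t\rangle\le\|z_s\|^2.$$

So $(d_t)$ is summable over $\mathbb Z$, and $z_s=-\sum_{j\ge0}M^jd_{s-j}\to0$ as $s\to-\infty$. The same inequality now shows that every $d_t$ vanishes. Hence so does every $z_t$.

### C. The Rotating Case

Outside Case 1, the eigenvalues are both negative or both nonreal, so $D>0$. Two eigenvalues in $(-1,0)$ give $D<-a$, which is Case 2. It remains to treat

$$\Omega:=D-a^2>0,\qquad D<1,\qquad D+a>0. \tag{7}$$

The classical invariant form $V(z)=\det[z,Mz]=z^\top Pz$ is then definite. Orient the plane so that it is positive. It satisfies $V(Mz)=DV(z)$. In any positively oriented orthonormal frame,

$$M=\begin{bmatrix}a+\gamma&-p\\g&a-\gamma\end{bmatrix},\qquad P=\begin{bmatrix}g&-\gamma\\-\gamma&p\end{bmatrix}, \tag{8}$$

where $p,g>0$, $pg-\gamma^2=\Omega$, $|\gamma|\le c\le1+a$ and $p\le|b|+c$. With $\varphi(z)=\gamma z_1-pz_2$, direct calculation gives

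$$pV(z)=\Omega z_1^2+\varphi(z)^2,\qquad(Mz)_1=az_1+\varphi(z),\qquad\varphi(Mz)=a\varphi(z)-\Omega z_1. \tag{9}$$

A saturated step can increase $V$. The next lemma, proved in the Appendix, limits when this happens.

**Lemma 1.** *Assume (2) and (7). Let $x=My-\mu n$ with $\|n\|=1$, $\mu>0$ and $h=\langle n,x\rangle>0$. If $\langle n,y\rangle\le h$ and $\langle n,Mx\rangle\le h$, then $V(x)<V(y)$.*

Call a corner a *tip* if $(Mx)_2>h$ in its frame. Lemma 1 applies to all other corners. By (6), every tip satisfies

$$(Mx)_1<\xi. \tag{10}$$

The frame of a tip is positively oriented. Otherwise $M=\begin{bmatrix}m&p\\-g&m'\end{bmatrix}$ in that frame, with $p,g>0$. The two tip inequalities become $(1-m)\xi>ph$ and $(m'-1)h>g\xi$. Their product gives $\det(I-M)<0$, whereas $\det(I-M)=(1-a)^2+\Omega>0$.

The frames of distinct tips $x,\tilde x$ therefore differ by a rotation through an angle in $[\pi/2,3\pi/2]$. Let $U(x)$ be the open quadrant $\{w_1>0>w_2\}$ in the frame of $x$. Then

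$$\langle n,\tilde n\rangle\le0,\qquad U(x)\cap U(\tilde x)=\emptyset. \tag{11}$$

Suppose now that $S\ne\{0\}$. Let $\sigma_\ell(w)=\sqrt{\ell\,w^\top P^{-1}w}$ be the support function of the ellipse $\{V\le\ell\}$. Call $w$ *free* if it lies in the normal cone of no tip. Let $\ell_0\ge0$ be the least number such that $\sigma_S(w)\le\sigma_{\ell_0}(w)$ for all free $w$. For each tip define

$$\ell(x)=D^{-1}\min_{s\ge0}V(x+sn)>0.$$

From here on, $\ell$ denotes the largest of $\ell_0$ and the numbers $\ell(x)$. If there are no tips then $\ell_0>0$, so $\ell>0$ in all cases. We will show that none of these numbers can equal $\ell$.

Put $\theta=\sqrt D$. In the frame of a tip, define $\kappa=\sqrt{p\ell/\Omega}$ and $e=\kappa(1,\gamma/p)$. By (9), $e$ is the point of $\{V\le\ell\}$ with the largest first coordinate, and

$$Me=\kappa\big(a,(\Omega+a\gamma)/p\big),\qquad V(Me)=D\ell.$$

**Lemma 2.** *Let $x$ be a tip, and work in its frame.*

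*(a) If $w\ne0$ and $\langle w,x\rangle\ge\sigma_\ell(w)$, then $w\in U(x)$.*

*(b) Suppose $z\in S$, $V(z)\ge\ell$ and $Pz\in N(x)$. Then $\varphi(x)>0$, $\gamma>0$, $\xi\le\theta\kappa$, and*

$$(Me)_2>h,\qquad(Mz)_2>h,\qquad(Mz)_1\ge a\kappa.$$

*If $a<0$, then also $(Mz)_1\ge a\xi$.*

*Proof:* Since $\ell\ge\ell(x)$, some $Y=x+sn$ with $s\ge0$ has $V(Y)\le D\ell$.

(a) We have $\langle w,Y\rangle\le\theta\sigma_\ell(w)<\langle w,x\rangle$, so $w_2<0$. Then $\langle w,x\rangle>0$ gives $w_1>0$.

(b) Put $w=Pz$. Then $\langle w,x\rangle\ge V(z)\ge\sigma_\ell(w)$, so $w_1>0>w_2$ by (a). In particular $\varphi(z)=-w_2>0$. Cauchy–Schwarz gives $V(x)\ge V(z)\ge\ell>V(Y)$. Since $V(Y)=V(x)-2s\varphi(x)+ps^2$, we get $\varphi(x)>0$, and hence $\gamma>0$.

Applying (9) to $Y$ gives $\xi\le\theta\kappa$. Applying it to $x$ then gives $\varphi(x)^2\ge\Omega(1-D)\kappa^2$. Therefore

$$ph=\gamma\xi-\varphi(x)\le\kappa\Big(\gamma\theta-\sqrt{\Omega(1-D)}\Big). \tag{12}$$

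This shows that $\theta e_2>h$. Next, $\gamma\le1+a$ and $\Omega=(\theta-a)(\theta+a)$ imply

$$(\theta-a)\gamma-\Omega\le(\theta-a)(1-\theta)<\sqrt{\Omega(1-D)}.$$

The last step holds because the squares of its two sides differ by $2(\theta-a)(1-\theta)(D+a)>0$. With (12), this gives $(Me)_2>h$.

We claim that $\varphi(Mz)<0$. By (8) and (9), $-\varphi(Mz)=pw_1+(a+\gamma)w_2$, which is positive if $a+\gamma\le0$. If $a+\gamma>0$, let $f=x-y$, where $y$ is the predecessor of $x$. Then $f_2\ge0$ and $\langle w,f\rangle\ge0$. By (10), $(a+\gamma)f_1<pf_2$. Hence

$$0\le(a+\gamma)\langle w,f\rangle<\big(pw_1+(a+\gamma)w_2\big)f_2,$$

and the claim follows.

Let $e'=\theta M^{-1}e$. Then $V(e')=\ell$, $\varphi(e)=0$, $\varphi(Me)=-\Omega\kappa$ and $\varphi(e')=\Omega\kappa/\theta$. Write $z=\alpha e+\beta e'$. The inequalities $\varphi(Mz)<0<\varphi(z)$ give $\alpha,\beta>0$. The triangle inequality for $\sqrt V$ gives $\alpha+\beta\ge1$.

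Since $Mz=\alpha Me+\beta\theta e$, we obtain $(Mz)_2>h$. If $a\ge0$, then $(Mz)_1=\kappa(\alpha a+\beta\theta)\ge a\kappa$. If $a<0$, then $(Mz)_1=az_1+\varphi(z)\ge a\xi\ge a\kappa$. ∎

**Step 1: $\ell_0<\ell$.** Let $\ell'$ be the largest of $D\ell$ and those values of $V$ at corners that are below $\ell$. There are finitely many corners, so $\ell'<\ell$. We show that $\sigma_S(w)\le\sigma_{\ell'}(w)$ for every free $w$.

We may assume $\sigma_S(w)=\langle w,\tilde x\rangle>0$ with $\tilde x\in\Lambda$. Since $w$ is free, $\tilde x$ is not a tip. Let $\tilde y$ be its predecessor and $\tilde d=M\tilde y-\tilde x$.

First suppose $V(\tilde y)\le\ell$. If $\langle w,\tilde d\rangle\ge0$, then $\langle w,\tilde x\rangle\le\langle w,M\tilde y\rangle\le\sigma_{D\ell}(w)$. Otherwise $\tilde x$ is a corner, and Lemma 1 gives $V(\tilde x)<\ell$, so $V(\tilde x)\le\ell'$.

Now suppose $V(\tilde y)>\ell$. Then $\sigma_S(P\tilde y)>\sigma_\ell(P\tilde y)$, so $P\tilde y\in N(x)$ for some tip $x$. Work in the frame of $x$, and apply Lemma 2(b) to $z=\tilde y$. It gives $\tilde d_2>0$. Since $\tilde d\in N(\tilde x)$ and $\tilde x\ne x$, the vector $\tilde d$ is outside the open positive quadrant. Thus $\tilde d_1\le0$, and

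$$a\kappa\le(M\tilde y)_1\le\tilde x_1\le\xi. \tag{13}$$

There are three possible positions for $\tilde x$.

*(i) $\tilde x_1\ge0$.* Testing $\tilde d\in N(\tilde x)$ on $(\tilde x_1/\xi)x\in S$ shows that $\tilde x$ is on or above the segment $[0,x]$. By (13) and $(Me)_2>h$, it is on or below the segment $[Me,x]$. So $\tilde x\in\operatorname{conv}\{0,x,Me\}$. As $w$ is free, both $0$ and $\langle w,x\rangle$ are less than $\langle w,\tilde x\rangle$. Hence $\langle w,\tilde x\rangle\le\langle w,Me\rangle\le\sigma_{D\ell}(w)$.

In the other two positions $\tilde x=(-\zeta,\eta)$ with $\zeta>0$. Then (13) forces $a<0$, and Lemma 2 gives $\zeta\le-(M\tilde y)_1\le\zeta_0:=|a|\xi$. Because $\gamma>0$, the expression $V(-\zeta,\eta)=g\zeta^2+2\gamma\zeta\eta+p\eta^2$ is increasing in both variables on $\zeta,\eta\ge0$.

*(ii) $\eta\ge0$.* Since $\zeta\le|a|\kappa$ and $\eta\le h<(Me)_2$, we have $V(\tilde x)\le V(Me)=D\ell$.

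*(iii) $\eta<0$.* By (4), $\zeta^2+\eta^2\le\langle M\tilde y,\tilde x\rangle\le\zeta_0\zeta$. Hence $\eta^2\le(\zeta_0^2-\zeta^2)/2$, and

$$V(\tilde x)\le g\zeta^2+p\eta^2\le\max(g,p/2)\,\zeta_0^2.$$

Monotonicity gives $g\zeta_0^2\le V(Me)=D\ell$. For the other term, put $k=|a|(1-|a|)$. By (2) and (7), $|a|c\le k<\Omega$, so $a^2c^2\le k\Omega$. Also $p^2\le2(b^2+c^2)=2(\Omega+2c^2)$. Therefore

$$a^2p^2\le2\Omega(a^2+2k)\le2\Omega,$$

and $p\zeta_0^2/2\le\Omega\xi^2/p\le D\ell$. Again $V(\tilde x)\le D\ell$, which completes Step 1.

**Step 2: no tip has $\ell(x)=\ell$.** Suppose a tip $x$ does. Its predecessor satisfies $V(y)=V(x+\mu n)/D\ge\ell$. Hence the convex set

$$\Gamma=\{w\ne0:\langle w,y\rangle\ge\sigma_\ell(w)\}$$

contains $Py$. By Step 1, no $w\in\Gamma$ is free. So each $w\in\Gamma$ lies in $N(\tilde x)$ for some tip $\tilde x$, and then in $U(\tilde x)$ by Lemma 2(a). These open quadrants are disjoint and $\Gamma$ is connected. Thus $\Gamma\subset N(\tilde x)$ for a single tip $\tilde x$.

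Lemma 2(b), applied to $\tilde x$ and $z=y$, gives $\langle\tilde n,x+\mu n\rangle>\langle\tilde n,\tilde x\rangle$. By (5) and (11), this is impossible unless $\tilde x=x$. The lemma then gives $\varphi(x)>0$. By (9), $\min_{s\ge0}V(x+sn)=\Omega\xi^2/p$, so $\ell(x)=\ell$ means $\xi=\theta\kappa$.

Since $M$ maps $\{V\le\ell\}$ onto $\{V\le D\ell\}$,

$$\sigma_\ell(M^\top q)=\theta\kappa=\xi=\langle M^\top q,y\rangle.$$

So $M^\top q\in\Gamma\subset N(x)$. This says that $(Mx)_1\ge(My)_1=\xi$, contrary to (10).

Steps 1 and 2 contradict the definition of $\ell$. Hence $S=\{0\}$, and Proposition 1 is proved. ∎

### D. Stability over a Range of Setpoints

One gain must usually serve many setpoints. The parameter $\lambda$ in (3) can then be eliminated.

**Theorem 2.** *Consider the system (1).*

*(a) Let $C$ be the unit disc, assume (2), and let $0\le r<1$. All setpoints with $\|x^*\|\le r$ are globally stable if and only if $\rho(M)<1$ and*

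$$rc<1-a+\sqrt{(1-r^2)\det(I-M)}. \tag{14}$$

*(b) Let $C$ be the unit disc, and assume either (2) or $\operatorname{tr}M\ge0$. All setpoints with $\|x^*\|<1$ are globally stable if and only if*

$$\rho(M)<1\quad\text{and}\quad M+M^\top\preceq2I.$$

*(c) Let $M$ be any real $2\times2$ matrix. Global stability holds for all compact convex $C$ and all $x^*\in\operatorname{int}C$ if and only if*

$$\rho(M)<1\quad\text{and}\quad-2I\preceq M+M^\top\preceq2I.$$

*Proof of Theorem 2:* The condition $\rho(M)<1$ is always necessary, so we assume it.

(a) Put $F=I-M$, $\eta=1-r^2$ and $\lambda=1+s$. No setpoint with $\|x^*\|\le r$ has a stuck point exactly when $r\|F(sI+F)^{-1}\|<1$ for all $s\ge0$. We have

$$\eta\big[(sI+F)^\top(sI+F)-r^2F^\top F\big]=(sI+\eta F)^\top(sI+\eta F)-r^2s^2I.$$

So the requirement is that the smaller singular value of $sI+\eta F$ exceed $rs$. The two singular values have product $s^2+2\eta(1-a)s+\eta^2\det F>0$ and difference $2\eta c$. The smaller one exceeds $rs$ exactly when the product exceeds $rs(rs+2\eta c)$, that is, when

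$$s^2+2(1-a-rc)s+\eta\det F>0.$$

This holds for all $s\ge0$ exactly when (14) does. So far we have not used (2). Theorem 1 now gives (a).

(b) Inequality (14) holds for all $r<1$ exactly when $a+c\le1$. This proves necessity. If $a\ge0$, then $a+c\le1$ implies (2). Sufficiency thus follows from (a).

(c) Translate $x^*$ to $0$. A stuck point $z$ has $Mz\ne z$, so $\langle Mz-z,z\rangle>0$ as in (4). The upper bound on $M+M^\top$ excludes this, and Theorem 1 gives sufficiency.

The upper bound is necessary by the calculation for the disc. If the lower bound fails, take a unit vector $v$ with $\langle v,Mv\rangle<-1$, and put $d=-Mv-v$. Then $\langle d,v\rangle>0$. For $C=\{z:\|z\|\le1,\ |\langle d,z\rangle|\le\langle d,v\rangle\}$, we have $T(-v)=v$ and $T(v)=-v$. ∎

### E. Sharpness of the Assumptions

Even for the circular limiter, the constant in (2) cannot be lowered. Neither can the trace bound in Theorem 2(b).

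**Theorem 3.** *For each $\epsilon\in(0,1/2)$ there is a matrix $M$ with*

$$\rho(M)<1,\qquad\operatorname{tr}M>-2\epsilon,\qquad-2(1+\epsilon)I\prec M+M^\top\prec2I,$$

*and a setpoint $\|x^*\|<1$, such that (1) on the unit disc has no stuck point but has an orbit of period three.*

*Proof of Theorem 3:* Let $n=(0,1)$ and

$$M_0=\begin{bmatrix}-1-\epsilon&-\sqrt{2-\epsilon^2}\\ \sqrt{2-\epsilon^2}&1-\epsilon\end{bmatrix}.$$

This matrix has determinant $1$ and trace $-2\epsilon$, so $M_0^3-I=(1-2\epsilon)M_0(M_0-I)$. Put $M=\nu M_0$ and $z=(1-2\epsilon)(M^3-I)^{-1}n$.

At $\nu=1$, the second coordinates of $z$, $Mz$ and $M^2z$ are $1+\epsilon-k$, $-k$ and $1-k$, where $k=(2+\epsilon)/(2+2\epsilon)<1$. The first is positive and exceeds the other two. This persists for $\nu$ slightly below 1, and then $M$ satisfies the stated bounds.

A large disc with outer normal $n$ at the boundary point $z$ contains $0$, $Mz$ and $M^2z$ in its interior. Projection onto it sends $M^3z=z+(1-2\epsilon)n$ back to $z$. Translate and rescale this disc to the unit disc. There is no stuck point, because $M+M^\top\prec2I$. ∎

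## IV. Controller Design

In [1], a gain is fitted to model predictive control data subject to $\|M\|<1$. In our notation, this constraint is $\sqrt{a^2+b^2}+c<1$. It can be replaced by

$$|a|+c<1,\qquad a^2+b^2<1. \tag{15}$$

The first inequality places any real eigenvalue in $(-1,1)$, and the second gives $D<1$. Hence $\rho(M)<1$, and Theorem 2(c) applies.

Both inequalities are convex in $K$, so the fit remains a convex program. Its feasible set is strictly larger. For instance, $a=0$ and $b=c=0.9$ satisfy (15), while $\|M\|=1.8$.

## V. Examples

### A. The LQR Baseline

The parameters in [1] are $R=1.3$ ohms, $L=3.5$ mH, $E=120$ V, $\omega=120\pi$ rad/s and $\Delta t=10\ \mu$s. The baseline gain is

$$K_{\rm base}=\begin{bmatrix}1.206&0.0957\\0.096&0.0671\end{bmatrix}.$$

It fails the contraction test, and [1] shows it getting stuck for a setpoint at the current limit. With the matrices of Section II,

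$$1-a\approx0.022418,\qquad c\approx0.027240,\qquad\det(I-M)\approx4.8152\times10^{-4}.$$

Assumption (2) holds and $\rho(M)\approx0.982$. Inequality (14) holds at $r=0.980$ and fails at $r=0.981$. This gain therefore tracks every setpoint up to 98% of the limit from every admissible initial current. At 98.1%, some setpoint has a stuck point.

### B. A Gain Beyond the Multiplier Tests

Since $B$ is invertible, some gain gives

$$M=\begin{bmatrix}0&-2\\0.4&0\end{bmatrix}.$$

Here $\|M\|=2$, $\rho(M)=\sqrt{0.8}$ and $a\pm c=\pm0.8$. By Theorem 2(c), every interior setpoint is globally stable for every compact convex limit set.

Consider the circle criterion or a scalar Zames–Falb multiplier test, with the limiter modeled as a 1-Lipschitz gradient of a convex function. A certificate for $M$ would also certify $\operatorname{diag}(M,M)$ for all convex limiters in $\mathbb R^4=\mathbb C^2$. We exclude this with a rotating orbit, a device also used in [10].

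Let $\zeta=(1,-i)/\sqrt2$, so that $\zeta^HM\zeta=1.2i$. Put $z_t=i^t\zeta$ and $d_t=Mz_{t-1}-z_t$. In the real inner product, $\langle d_t,z_s\rangle=0.2\cos((s-t)\pi/2)$. Intersect the unit ball with the four half-spaces $\langle d_t,\cdot\rangle\le0.2$. This set contains every $z_s$, has $0$ in its interior, and has outer normal $d_t$ at $z_t$. So $(z_t)$ is an orbit of period four, and no such certificate exists.

## VI. Conclusions

For the planar inverter model with $M+M^\top\succeq-2I$, a Schur stable loop fails to stabilize an interior setpoint globally only if it has a stuck point. This gives exact tests for one setpoint and for a disc of setpoints, and a larger convex set for controller design.

When (2) fails, cycles can occur, and we have not characterized all stabilizing gains for the circular limiter in that range. Setpoints on the boundary and models with more than two states are also outside our results.

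## Appendix

*Proof of Lemma 1:* Use the positively oriented frame whose second vector is $n$, with the notation of (8). Put $m=a+\gamma$ and $m'=a-\gamma$. Both are at least $-1$ by (2). For every $z$,

$$gV(z)=\big((Mz)_2-az_2\big)^2+\Omega z_2^2.$$

Let $v=-y_2\ge-h$ and $X=(Mx)_2-ah$. From $M^2=2aM-DI$ we get $X=ah+Dv+m\mu$. By hypothesis, $s:=(1-a)h-X\ge0$. We must show that

$$G:=g\big(V(y)-V(x)\big)=(h+\mu+av)^2+\Omega v^2-X^2-\Omega h^2$$

is positive. Note that $G_0:=h^2+2ahv+Dv^2>0$.

*Case $a\ge0$.* Expanding gives

$$G=(1+m)\mu(\mu+s)+(1+m')\mu(h+v)+(1-D)\big[h(h+v)-v(\mu+s)\big].$$

The first two terms are nonnegative, and the bracket is positive if $v\le0$. The bracket also equals $G_0-(1-m)\mu v$, so it is positive if $v>0$ and $m\ge1$. If $v>0$ and $m<1$, then $1+m'=2a+1-m$ gives

$$G\ge(1-D)G_0+\mu v\big[2a+D(1-m)\big]>0.$$

*Case $a<0$, $X\le0$.* Since $m\ge-1$, we have $X^2\le(ah+Dv-\mu)^2$. Hence

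$$G\ge(1-D)G_0+2\mu\big[(1+a)h+(a+D)v\big].$$

The bracket is at least $(1-D)h$, because $a+D>0$ and $v\ge-h$. So $G>0$.

*Case $a<0$, $X>0$.* Put $f=(\sqrt\Omega\,h,X)$ and $f'=(\sqrt\Omega,-\gamma)$. Then

$$gV(x)=\|f\|^2,\qquad gDV(y)=gV(x+\mu n)=\|f+\mu f'\|^2.$$

Since $0<X\le(1-a)h$ and $|\gamma|\le1+a$, the angle between $f$ and $f'$ is at most

$$\psi=\arctan\frac{1-a}{\sqrt\Omega}+\arctan\frac{1+a}{\sqrt\Omega}<\pi.$$

If that angle is at most $\pi/2$, then $\|f+\mu f'\|\ge\|f\|$. Otherwise its sine is at least $\sin\psi$. In both cases $\|f+\mu f'\|\ge\|f\|\sin\psi$. Finally,

$$\sin^2\psi-D=\frac{4\Omega}{(1+D)^2-4a^2}-D=\frac{(1-D)\big(D(3+D)-4a^2\big)}{(1+D)^2-4a^2}>0,$$

because $|a|<D<1$. Thus $V(y)>V(x)$. ∎
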